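\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
{\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\id}{\mathrm{id}}
\newcommand{\SL}{\mathrm{SL}}

\title{Representing Volume-Preserving Piecewise Linear Maps by Compositions of Maps with Small Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Volume-preserving piecewise linear homeomorphisms of $\R^n$ can be composed from several kinds of simple layers: from shears $x\mapsto x+\max(\ell(x),0)v$, from additive coupling layers, or from volume-preserving maps whose coordinates are linear combinations of maxima of two affine-linear functions. We ask which maps arise in this way and prove two theorems. First, in the plane, each kind of layer produces on bounded sets exactly those maps for which an element of the Milnor group $K_2(\R)$ vanishes at every vertex. Hence every area-preserving map with algebraic coefficients can be decomposed, whereas an explicit map with four linear pieces cannot, even after adding variables. Second, for every $n\ge2$ we construct an obstruction to a decomposition into shears with values in $K_n(\R)$, taken up to $2$-torsion. Each value is attained by a map of $\R^n$ that can be decomposed locally everywhere except at one point.
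\end{abstract}

\section{Introduction}

An additive coupling network~\cite{NICE} is a neural network in which every layer is a bijection of $\R^n$. A layer splits the coordinates into two groups $x$ and $y$ and computes $(x,y)\mapsto(x,y+\Phi(x))$. We assume that $\Phi$ is given by a ReLU network of any size and depth, so that it is an arbitrary piecewise linear map. The whole network then computes a piecewise linear homeomorphism whose Jacobian determinant is~$1$ on every piece. Such networks approximate large classes of volume-preserving maps~\cite{ZJT}. We want to know which maps they compute exactly. Figure~\ref{fig:four} shows a family of test cases.

\begin{figure}[h]
\begin{center}
\begin{tikzpicture}[scale=1.3]
  \draw[gray] (0,0)--(1.7,0) (0,0)--(0,1.6) (0,0)--(-1.5,1.5) (0,0)--(-2.7,-1.35);
  \draw[->,thick] (0,0)--(1,0) node[below] {$v_1$};
  \draw[->,thick] (0,0)--(0,1) node[right] {$v_2$};
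  \draw[->,thick] (0,0)--(-1,1) node[below left] {$v_3$};
  \draw[->,thick] (0,0)--(-2,-1) node[below right] {$v_4$};
\end{tikzpicture}
\caption{For $a,b>0$, let $v_1=(1,0)$, $v_2=(0,1)$, $v_3=(-1,1)$, $v_4=(1-b,-1)$. The map $f_{a,b}$ multiplies $v_1,v_3$ by $a$ and $v_2,v_4$ by $1/a$, and it is linear on the four sectors. It preserves area.}
\label{fig:four}
\end{center}
\end{figure}

For linear combinations, the corresponding question is settled. The height of a piecewise linear function is the least $k$ for which it is a linear combination of maxima of at most $k+1$ affine-linear functions. Wang and Sun~\cite{WS} proved that the height on $\R^n$ is at most~$n$. Koutschan, Moser, Ponomarchuk, and Schicho~\cite{KMPS} and, independently, Hertrich, Basu, Di Summa, and Skutella~\cite{HBDS} showed that this bound is attained; see \cite{KPS} for the computation of the height. If linear combinations and compositions may be mixed freely, then two hidden layers of binary maxima suffice for every function~\cite{BHRSY}.

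In a coupling network, the layers can only be composed. We will see that height is no obstacle in this situation: a coupling layer of any height is a composition of shears, each of which contains a single binary maximum. An arithmetic obstruction takes its place. The map $f_{a,b}$ is a composition of volume-preserving maps of height at most~$1$ if and only if the Steinberg symbol $\{a,b\}$ vanishes in $K_2(\R)$. So $f_{2,7}$ is such a composition and $f_{2,\pi}$ is not. In the plane, this obstruction is the only one on bounded sets. In higher dimensions, there is a new one in every codimension.

The problem is a piecewise linear analogue of the tame generators problem for polynomial automorphisms, and the answer is different. All polynomial automorphisms of the plane are tame~\cite{Jung}, and Nagata's automorphism of three-space is wild~\cite{SU} but becomes tame when a variable is added~\cite{Smith}. Our examples exist already in the plane, and they survive the addition of variables.

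The closest earlier work is due to Greenberg. In \cite{Gre98} he attaches elements of $K_2$ to the vertices of an area-preserving piecewise linear map, so the planar invariant is his, in a different form. In \cite{Gre87} he relates the homology of the group of $C^1$ piecewise projective homeomorphisms of the line to that of the universal cover of $\mathrm{PSL}_2(\R)$. Our Proposition~\ref{prop:iso} is closely related to the first homology group in that result, and we give a direct proof. The local-to-global theorem, the criterion for decomposability, and the obstructions in dimension $n\ge3$ appear to be new. We do not prove that the obstructions are complete for $n\ge3$.

The sections are arranged as follows. In Section~\ref{sec:local} we decompose coupling layers into shears and show that decomposability on bounded sets is a local property. In Section~\ref{sec:symbols} we recall some facts about Milnor $K$-theory and define the symbol of a positively homogeneous map. In Section~\ref{sec:plane} we characterize the decomposable maps of the plane. In Section~\ref{sec:all} we show that in each dimension the symbol takes every possible value.

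\section{Local and Global Decompositions}
\label{sec:local}

A piecewise linear map is a continuous map that is affine-linear on each of finitely many closed convex polyhedra of full dimension, called its pieces, which cover its domain. For $n\ge2$, let $\G_n$ be the group of piecewise linear homeomorphisms of $\R^n$ with Jacobian determinant~$1$ on every piece. The height of a map is the largest height of its coordinate functions. The support of a homeomorphism is the closure of the set of points it moves. Distances are taken in the maximum norm.

A \emph{shear} is a map
\[ x\mapsto x+\max(\ell(x),0)\,v, \]
where $\ell$ is affine-linear and its derivative satisfies $\ell'(v)=0$. Inverses and affine conjugates of shears are shears. A composition of shears is called \emph{tame}, and $\T_n\subseteq\G_n$ is the group of tame maps. The shears for $(\ell,v)$ and $(-\ell,-v)$ compose to $x\mapsto x+\ell(x)v$. Hence all affine-linear maps of determinant~$1$ are tame.

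\begin{lem}\label{lem:coupling}
A map is tame if and only if it is a composition of coupling layers.
\end{lem}

\begin{proof}
A shear is conjugate to a coupling layer under $\SL_n(\R)$, and this group is generated by elementary matrices, which are coupling layers.

For the converse, it is enough to treat the layers $S_\varphi(x,y)=(x,y+\varphi(x))$ with $x\in\R^{n-1}$ and $y\in\R$. The functions $\varphi$ for which $S_\varphi$ is tame form an additive group. It contains the affine-linear functions and the functions $x_k^+=\max(x_k,0)$. By conjugation, it is closed under substituting a shear or an invertible affine-linear map. The identity
\[ \max(0,x_1,\dots,x_k)=x_k^++\max(0,x_1-x_k^+,\dots,x_{k-1}-x_k^+) \]
shows by induction that it contains $\max(0,x_1,\dots,x_k)$ for $k\le n-1$. So it contains every maximum of affine-linear functions with affinely independent derivatives. By \cite[Theorem~2.4 and Remark~2.5]{KMPS}, every piecewise linear function is an integral linear combination of such maxima.
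\end{proof}

The \emph{germ} of $f$ at $p$ is the positively homogeneous map
\[ f_p(x)=\lim_{t\downarrow0}\frac{f(p+tx)-f(p)}{t}. \]
It satisfies the chain rule $(gf)_p=g_{f(p)}f_p$. Therefore every germ of a tame map is a composition of homogeneous shears, that is, of shears with linear~$\ell$. We call $f$ \emph{locally tame} at $p$ if $f_p$ is tame.

\begin{lem}\label{lem:delta}
Let $f\in\G_n$ be locally tame at every point. Then there is $\delta>0$ such that $f$ agrees with a tame map on each set of diameter at most $\delta$.
\end{lem}

\begin{proof}
For a family of pieces with empty intersection, the largest distance from a point to a member of the family is a positive piecewise linear function. It therefore has a positive minimum. Let $\delta$ be smaller than all these minima. Then the pieces that meet a set of diameter at most $\delta$ have a common point~$p$. On each of them, $f(x)=f(p)+f_p(x-p)$.
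\end{proof}

For a subgroup $B\subseteq\G_n$, let $\overline B$ be the set of maps in $\G_n$ that agree on each bounded set with some element of~$B$. This is a group, $\overline{\overline B}=\overline B$, and $f\overline Bf^{-1}=\overline{fBf^{-1}}$. Arguments with maps of small support, like the following ones, are standard for groups of homeomorphisms; see \cite{Epstein}.

\begin{lem}\label{lem:fragment}
Let $\delta>0$, and let $B$ be generated by the tame maps whose support has diameter at most $\delta$. Then $\overline B$ contains all translations.
\end{lem}

\begin{proof}
Set $\varepsilon=\delta/4$. Let $\varphi\colon\R^{n-1}\to[-\varepsilon,\varepsilon]$ be piecewise linear and zero outside a set $U$ of diameter at most $\varepsilon$. Let $w\in\R^{n-1}$ have norm $\varepsilon$. Let $\psi$ be $0$ on $(-\infty,0]$, $1$ on $[\varepsilon,\infty)$, and affine-linear in between. For $j\in\Z$, we define the tame maps
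\[ g_j(x,y)=(x+\psi(y-j\varepsilon)w,\,y),\qquad h_j=g_jS_\varphi g_j^{-1}. \]
Then $h_j=S_\varphi$ for $y\le(j-1)\varepsilon$, and $h_j=S_{\varphi(\cdot-w)}$ for $y\ge(j+2)\varepsilon$. Moreover, $h_j$ fixes $(x,y)$ unless $x\in U+[0,1]w$. So $h_j$ and $h_{j+1}$ agree outside a set of diameter at most $4\varepsilon$, and $h_{j+1}^{-1}h_j\in B$.

It follows that $h_k^{-1}h_{-k}\in B$ for all $k$. Letting $k$ grow, we get $S_{\varphi(\cdot-w)-\varphi}\in\overline B$. We apply this to translates of $\varphi$ and compose, which gives $S_{\varphi(\cdot-kw)-\varphi}\in\overline B$. Letting $k$ grow once more, we get $S_{-\varphi}\in\overline B$.

On a bounded set, a constant function is a finite sum of such functions $\varphi$, namely of small multiples of the hat functions of a fine triangulation. So $\overline B$ contains the translations along the last coordinate axis, and by symmetry along every axis.
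\end{proof}

\begin{thm}\label{thm:local}
A map $f\in\G_n$ agrees with a tame map on each bounded set if and only if it is locally tame at every point.
\end{thm}

\begin{proof}
The condition is clearly necessary. Assume that it holds, and take $\delta$ and $B$ from the two lemmas. Let $b$ be one of the generators of $B$, and let $g$ be a tame map that agrees with $f$ on the support of $b$. Then $fbf^{-1}=gbg^{-1}$ is tame. By Lemma~\ref{lem:fragment}, it follows that $f\theta f^{-1}\in\overline{\T_n}$ for every translation $\theta$.

The recession cones of the pieces cover $\R^n$, so one of them has interior points. Let $P$ be the corresponding piece, and let $A$ be the affine-linear map that agrees with $f$ on $P$. For a bounded set $C$, there is a translation $\theta$ with $\theta(C)\subseteq P$. On $C$, we have $f=(f\theta^{-1}f^{-1})A\theta$, and the right-hand side lies in $\overline{\T_n}$.
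\end{proof}

\section{Milnor Symbols and Marked Fans}
\label{sec:symbols}

The Milnor ring $K^M_*(k)$ of a field $k$ is the graded ring with generators $\{a\}$ of degree~$1$, for $a\in k\setminus\{0\}$, and relations $\{ab\}=\{a\}+\{b\}$ and $\{a\}\{1-a\}=0$. One writes $\{a_1,\dots,a_n\}=\{a_1\}\cdots\{a_n\}$. We invert $2$ and set
\[ K_n(k)=K_n^M(k)\otimes\Z[\tfrac12],\qquad K_n=K_n(\R). \]
In these groups, symbols are alternating and do not depend on the signs of their entries. A discrete valuation with uniformizer $z$ has a residue map $\partial$, which takes values in the groups of the residue field. For units $u_i$, it satisfies $\partial\{z,u_2,\dots,u_n\}=\{\bar u_2,\dots,\bar u_n\}$ and $\partial\{u_1,\dots,u_n\}=0$.

\begin{prop}\label{prop:K}\leavevmode
\begin{enumerate}
\renewcommand{\labelenumi}{\alph{enumi})}
\item The group $K_n(k)$ embeds into $K_n(k(z_1,\dots,z_m))$. Its image consists of the elements whose residues along all irreducible polynomials vanish.
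\item For every field extension $k\subseteq k'$, the kernel of $K_n(k)\to K_n(k')$ is a torsion group.
\item $K_2^M(\R)$ is the direct sum of a $\Q$-vector space and the group of order~$2$ generated by $\{-1,-1\}$.
\item If $k$ is a number field, then $K_2(k)$ is a torsion group.
\end{enumerate}
\end{prop}

\begin{proof}
Part a) follows from \cite[Theorem~2.3]{Milnor} by induction on $m$. For b) and c), see \cite{BassTate} and \cite[Sections III.6 and III.7]{Weibel}. Part d) is due to Garland~\cite{Garland}.
\end{proof}

If $t_1,\dots,t_n\in\R$ are algebraically independent, then iterated residues map $\{t_1,\dots,t_n\}\in K_n(\Q(t_1,\dots,t_n))$ to $1$. So this symbol is non-zero in $K_n$, by~b). In the same way, $\{\pi,2\}\ne0$ in $K_2$, because its residue $\{2\}\in K_1(\Q)$ has infinite order.

Let $V$ be an oriented real vector space of dimension $n$, and let $\R(V)$ be its field of rational functions. A \emph{marked fan} $\Sigma$ is a complete simplicial fan in $V$ with a non-zero vector, the mark, chosen on each ray. Let $\sigma$ be a simplicial cone with marks $v_1,\dots,v_n$, and let $z_1,\dots,z_n$ be the dual basis. We set
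\[ [\sigma]=\pm\{z_1,\dots,z_n\}\in K_n(\R(V)), \]
where the sign is the orientation of the basis $v_1,\dots,v_n$. This does not depend on the order of the marks. We define $s(\Sigma)$ as the sum of $[\sigma]$ over all maximal cones. The idea of forming symbols from the coordinates of a generic vector is due to Suslin~\cite{Suslin}.

\begin{lem}\label{lem:s}
We have $s(\Sigma)\in K_n$, and this element is invariant under orientation-preserving linear isomorphisms. If $e$ and $-e$ are marks, and the maximal cones come in pairs $\tau+\R_{\ge0}e$, $\tau-\R_{\ge0}e$, then $s(\Sigma)=0$.
\end{lem}

\begin{proof}
The element $[\sigma]$ has non-zero residues only along the hyperplanes spanned by facets $\rho$ of $\sigma$. If such a hyperplane is oriented, then the residue is $\pm[\rho]$, according to the side on which $\sigma$ lies. Each facet belongs to two maximal cones, on opposite sides. So all residues of $s(\Sigma)$ vanish, and $s(\Sigma)\in K_n$ by Proposition~\ref{prop:K}~a).

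A linear isomorphism induces an isomorphism of function fields that fixes the constants. This gives the invariance. In the last claim, the two cones of a pair have the same dual basis up to the sign of one member, and their bases have opposite orientations. So their terms cancel.
\end{proof}

For $\tau\in\Sigma$ with linear span $\langle\tau\rangle$, the cones that contain $\tau$ project to a marked fan $\Sigma/\tau$ in $V/\langle\tau\rangle$. We orient $\langle\tau\rangle$ arbitrarily, a ray by its mark. Quotients are oriented so that a positive basis of the subspace, followed by a positive basis of the quotient, is positive.

\begin{lem}\label{lem:refine}
Let $\Sigma'$ be a marked fan that refines $\Sigma$, with arbitrary marks. Then
\[ s(\Sigma')=\sum_{\tau\in\Sigma}\beta_\tau\,s(\Sigma/\tau), \]
where $\beta_\tau\in K_{\dim\tau}$ depends only on the oriented marked cone $\tau$ and its marked subdivision, up to linear isomorphism. We have $\beta_{\{0\}}=1$. If $\tau$ is a ray with mark $v$ in $\Sigma$ and $\lambda v$ in $\Sigma'$, then $\beta_\tau=-\{\lambda\}$.
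\end{lem}

\begin{proof}
For $\sigma\in\Sigma$ of any dimension, we work in $\langle\sigma\rangle$. Let $\omega_\sigma$ be the sum of $[\sigma']$ over the cones $\sigma'\in\Sigma'$ that lie in $\sigma$ and have the same dimension. We define $\beta_\sigma$ recursively by
\begin{equation}\label{eq:beta}
 \omega_\sigma=\sum_{\tau\text{ a face of }\sigma}\beta_\tau\,[\sigma/\tau],
\end{equation}
where $[\sigma/\tau]$ is pulled back from $\langle\sigma\rangle/\langle\tau\rangle$ and $[\sigma/\sigma]=1$. We show by induction that all residues of $\beta_\sigma$ vanish, so that $\beta_\sigma\in K_{\dim\sigma}$.

Residues from the interior walls of the subdivision cancel as before. It remains to consider the span of a facet $\rho$ of $\sigma$. Let $v_1$ be the mark of $\sigma$ outside $\rho$, and let $z_1$ be the corresponding coordinate. We orient $\rho$ so that $v_1$, followed by a positive basis of $\langle\rho\rangle$, is positive. Then $\partial\omega_\sigma=\omega_\rho$.

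If a proper face $\tau$ contains $v_1$, then $z_1$ does not occur in $[\sigma/\tau]$, and its term has no residue. If $\tau\subseteq\rho$, then $\partial(\beta_\tau[\sigma/\tau])=\beta_\tau[\rho/\tau]$. Indeed, the sign $(-1)^{\dim\tau}$ occurs twice, once from moving $v_1$ past a basis of $\langle\tau\rangle$ and once from moving $\{z_1\}$ past $\beta_\tau$. So $\partial\beta_\sigma=0$, by~\eqref{eq:beta} for $\rho$.

Summing \eqref{eq:beta} over the maximal cones gives the formula. For a ray, \eqref{eq:beta} reads $\{z/\lambda\}=\{z\}+\beta_\tau$.
\end{proof}

A \emph{conical map} is an orientation-preserving, positively homogeneous, piecewise linear homeomorphism $f\colon V\to W$ of oriented vector spaces. A marked fan $\Sigma$ is \emph{adapted} to $f$ if $f$ is linear on its cones. Then $f\Sigma$ is a fan, marked by the images of the marks, and we set
\[ c_\Sigma(f)=s(f\Sigma)-s(\Sigma)\in K_n. \]

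For $x\ne0$, we have $f_x(u+tx)=f_x(u)+tf(x)$. So the germ $f_x$ induces a conical map $f/x\colon V/\R x\to W/\R f(x)$. A \emph{quotient} of $f$ is a map obtained by applying this operation any number of times. For $\tau\in\Sigma$, the linear maps on the cones that contain $\tau$ induce a conical map $f/\tau$, to which $\Sigma/\tau$ is adapted. It is a quotient of $f/x$ for every non-zero $x\in\tau$, as one sees by dividing successively by non-zero points of the image of~$\tau$. Since $f$ is linear on $\tau$, the coefficient $\beta_\tau$ is the same in the source and in the target. So for a refinement $\Sigma'$ of $\Sigma$, Lemma~\ref{lem:refine} gives
\begin{equation}\label{eq:refine}
 c_{\Sigma'}(f)=c_\Sigma(f)+\sum_{\tau\ne\{0\}}\beta_\tau\,c_{\Sigma/\tau}(f/\tau).
\end{equation}

We define two notions by recursion on the dimension. A conical map $f$ is \emph{admissible} if $f/x$ is neutral for all $x\ne0$. It is \emph{neutral} if it is admissible and $c_\Sigma(f)=0$ for all adapted $\Sigma$. In dimension $0$, every map is neutral, and quotients of neutral maps are neutral. In dimension~$1$, the element $c_\Sigma(f)$ is the symbol of the ratio of the two slopes, so neutral means linear. In dimension~$2$, admissible therefore means that the Jacobian determinant is constant.

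\begin{prop}\label{prop:c}\leavevmode
\begin{enumerate}
\renewcommand{\labelenumi}{\alph{enumi})}
\item If $f$ is admissible, then the \emph{symbol} $c(f)=c_\Sigma(f)$ does not depend on $\Sigma$.
\item Linear conical maps are neutral. Compositions and inverses of admissible maps are admissible, and $c(gf)=c(g)+c(f)$. Compositions and inverses of neutral maps are neutral.
\item Let $e\ne0$ satisfy $f(u+te)=f(u)+tf(e)$ for all $u\in V$ and $t\in\R$. If $f/e$ is neutral, then $f$ is neutral.
\item Every germ of a tame map is neutral.
\end{enumerate}
\end{prop}

\begin{proof}
a) Two adapted fans have a common simplicial refinement, and the sum in \eqref{eq:refine} vanishes.

b) We use induction on the dimension. For linear maps, apply Lemma~\ref{lem:s}. Admissibility of compositions and inverses follows from $(gf)/x=(g/f(x))\circ(f/x)$. If $\Sigma$ is adapted to $f$ and to $gf$, then $c_\Sigma(gf)=c_{f\Sigma}(g)+c_\Sigma(f)$. This proves the rest.

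c) Again we use induction. For non-zero $x\in\R e$, the map $f/x$ equals $f/e$, up to reversing both orientations. For $x\notin\R e$, the map $f/x$ satisfies the hypothesis with respect to the image of $e$, because $(f/x)/e=(f/e)/x$. So $f$ is admissible. Now take an adapted fan in a complement of $\R e$ and add the marks $e$ and $-e$. Lemma~\ref{lem:s} applies to the resulting fan and to its image, so $c(f)=0$.

d) A homogeneous shear with $v\ne0$ satisfies c) with $e=v$, and its quotient by $v$ is the identity.
\end{proof}

Note that $f$ is a quotient of $\id_{\R^m}\times f$. So a map that is not neutral does not become neutral when variables are added.

\begin{exa}\label{ex:alternating}
Let $v_1,\dots,v_{2m}\in\R^2$ lie on distinct rays in counterclockwise order, with indices modulo $2m$ and $\Delta_i=\det(v_i,v_{i+1})\ne0$. Let $f$ multiply $v_i$ by $a>0$ for odd $i$ and by $1/a$ for even $i$, and let it be linear on the sectors in between. Then
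\begin{equation}\label{eq:alternating}
 c(f)=2\left\{a,\ \frac{\Delta_1\Delta_3\cdots\Delta_{2m-1}}{\Delta_2\Delta_4\cdots\Delta_{2m}}\right\}.
\end{equation}
To see this, let $z=\det(\cdot,v_{i+1})/\Delta_i$ and $z'=\det(v_i,\cdot)/\Delta_i$. The $i$-th sector contributes $\{z,z'\}$ to $s(\Sigma)$. This also holds if its angle exceeds $\pi$: we subdivide it by the marks $-v_i$ and $-v_{i+1}$, and two of the three terms cancel. For odd $i$, the contribution to $c(f)$ is $\{z/a,az'\}-\{z,z'\}=-\{a,zz'\}$. For even $i$, it is $\{a,zz'\}$. In the sum, the linear forms cancel and \eqref{eq:alternating} remains. In particular, $c(f_{a,b})=2\{a,b\}$.
\end{exa}

\section{Reducing the Arity in the Plane}
\label{sec:plane}

Let $\mathcal H$ be the group of positively homogeneous maps in $\G_2$, and let $\mathcal H_0$ be the subgroup of tame ones. The symbol is a homomorphism $c\colon\mathcal H\to K_2$ that vanishes on $\mathcal H_0$. We will show that its kernel is $\mathcal H_0$. For distinct rays $r,r'$, the \emph{sector} $[r,r']$ is the closed cone swept out counterclockwise from $r$ to $r'$.

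\begin{lem}\label{lem:sector}
On any given sector, every $f\in\mathcal H$ agrees with an element of $\mathcal H_0$.
\end{lem}

\begin{proof}
Every sector is the image of a half-plane under $\mathcal H_0$. Indeed, the shear $(x,y)\mapsto(x,y+x^+)$ maps the upper half-plane to a sector of angle less than $\pi$, all such sectors are equivalent under $\SL_2(\R)$, and we may pass to complements. So we can conjugate the shears that are supported on a half-plane into any sector $I$. This shows that the elements of $\mathcal H_0$ supported in $I$ act transitively on the interior rays of~$I$.

Let $[u,w]$ be the given sector. Near the ray $u$, the map $f$ is a shear followed by a linear map. Assume that $t\in\mathcal H_0$ agrees with $f$ on all rays from $u$ up to and slightly beyond a ray $r$. Let $r'$ be a later ray in $[u,w]$ such that $[r,r']$ has angle less than $\pi$ and $f$ is linear on it.

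Let $I$ be the sector from $r$ to a ray slightly beyond $r'$. On $I$, the map $f$ has at most one break, so it agrees there with some $t_1\in\mathcal H_0$. Choose $b\in\mathcal H_0$, supported in $I$, that moves some ray beyond $r'$ into the range where $t=f$. Then
\[ (fb^{-1}f^{-1})\,t\,b=(t_1b^{-1}t_1^{-1})\,t\,b \]
is tame, and it agrees with $f$ from $u$ up to and slightly beyond $r'$. After finitely many steps we reach~$w$.
\end{proof}

\begin{cor}\label{cor:Q}
The subgroup $\mathcal H_0$ is normal, and $Q=\mathcal H/\mathcal H_0$ is abelian. Every class has a representative that is supported in any prescribed sector.
\end{cor}

\begin{proof}
If $b$ is a homogeneous shear and $t\in\mathcal H_0$ agrees with $f$ on its support, then $fbf^{-1}=tbt^{-1}$ is tame. If $t$ agrees with $f$ outside a sector, then $t^{-1}f$ is supported in that sector. So any two classes have commuting representatives.
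\end{proof}

We write $Q$ additively. To compute it, we use Penner's coordinates on decorated polygons~\cite{Penner}, whose relation to $K_2$ is developed in~\cite{FG}.

A tuple $P=(v_1,\dots,v_m)$ of vectors in $\R^2$ is \emph{positive} if $\Delta_{ij}=\det(v_i,v_j)>0$ for all $i<j$. We regard the $\Delta_{ij}$ as labels on the sides and diagonals of a convex $m$-gon. The labels on the sides and on the diagonals of one triangulation can be arbitrary positive numbers, and they determine $P$ up to $\SL_2(\R)$. This follows by removing one ear of the triangulation at a time.

Let $P$ and $P'$ be positive tuples with the same labels on the sides. Then there is a unique map in $\mathcal H$ that sends $v_i$ to $v_i'$ and is linear on the $m$ sectors, including the large one from $v_m$ to $v_1$. We denote its class in $Q$ by $[P\to P']$. Clearly $[P\to P']+[P'\to P'']=[P\to P'']$.

The rays of a positive quadruple are determined up to $\SL_2(\R)$ by the cross-ratio
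\[ X=\frac{\Delta_{12}\Delta_{34}}{\Delta_{23}\Delta_{14}}. \]
For $t>0$, let $q(t,X)\in Q$ be the class of the map that multiplies $v_1,v_3$ by $\sqrt t$ and $v_2,v_4$ by $1/\sqrt t$. This map multiplies $\Delta_{13}$ by $t$ and $\Delta_{24}$ by $1/t$. We have $q(tu,X)=q(t,X)+q(u,X)$, and by \eqref{eq:alternating},
\begin{equation}\label{eq:cq}
 c(q(t,X))=\{t,X\}.
\end{equation}

Suppose that $P'$ arises from $P$ by changing the label of a single diagonal of a triangulation, and let $i<j<k<l$ be the surrounding quadrilateral. The labels in each of the four parts outside the quadrilateral are unchanged, so each part is moved by a single linear map. Hence $[P\to P']=q(\Delta'_{ik}/\Delta_{ik},X)$, where $X$ is the cross-ratio of $(v_i,v_j,v_k,v_l)$.

\begin{lem}\label{lem:q}
For all $t,u,X,Y>0$, we have
\[ q(t,XY)=q(t,X)+q(t,Y),\qquad q(t,u)=-q(u,t),\qquad q(u,1+u)=0. \]
\end{lem}

\begin{proof}
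If $(v_1,v_2,v_3,v_4)$ is positive with cross-ratio $X$, then $(v_2,v_3,v_4,-v_1)$ is positive with cross-ratio $1/X$. We make this replacement in the source and in the target of the map that defines $q(t,X)$. The old and the new map agree on the half-plane from $v_1$ to $-v_1$, and both are linear on the other half-plane. So they differ by a shear, and $q(t,X)=q(1/t,1/X)$. For $X=1$, this gives $q(t^2,1)=0$. Hence $q(t,1)=0$ for all~$t$.

Next, consider a pentagon with the diagonals $13$ and $14$. The cross-ratios of the two quadrilaterals are
\[ X=\frac{\Delta_{12}\Delta_{34}}{\Delta_{23}\Delta_{14}},\qquad Y=\frac{\Delta_{13}\Delta_{45}}{\Delta_{34}\Delta_{15}}, \]
and they can be prescribed arbitrarily. We multiply $\Delta_{13}$ by $t$ and $\Delta_{14}$ by $u$, in either order, and obtain
\[ q(t,X)+q(u,tY)=q(u,Y)+q(t,X/u). \]
Setting $X=1$ gives $q(u,tY)-q(u,Y)=-q(t,u)$. The case $Y=1$ is the second identity, and then the general case is the first.

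Finally, let $P$ be a pentagon with label $1$ on all sides and on the diagonals $13$ and $14$. Let $P'$ arise by changing $\Delta_{14}$ to $u$. Then $[P\to P']=q(u,1)=0$. By the Pl\"ucker relation $\Delta_{13}\Delta_{24}=\Delta_{12}\Delta_{34}+\Delta_{14}\Delta_{23}$, we have $\Delta_{24}=2$ and $\Delta'_{24}=1+u$.

We can also go from $P$ to $P'$ in the triangulation with the diagonals $24$ and $14$. First we change $\Delta_{24}$, in a quadrilateral with cross-ratio $1$, which contributes~$0$. Then we multiply $\Delta_{14}$ by $u$, in the quadrilateral $1245$, whose cross-ratio is now $1/(1+u)$. So $q(u,1/(1+u))=0$.
\end{proof}

\begin{prop}\label{prop:iso}
The symbol induces an isomorphism $\mathcal H/\mathcal H_0\to K_2$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:q}, we have $q(t,t)=4q(\sqrt t,\sqrt t)=0$. The lemma then gives $q(|a|,|1-a|)=0$ for all $a\ne0,1$, since each such $a$ has one of the forms $-u$, $1+u$, $u/(1+u)$ with $u>0$. So $\{a,b\}\mapsto q(|a|,|b|)$ defines a homomorphism on $K_2^M(\R)$. It sends $\{-1,-1\}$ to $0$. By Proposition~\ref{prop:K}~c), it induces a homomorphism $\kappa\colon K_2\to Q$. By \eqref{eq:cq}, we have $c\circ\kappa=\id$.

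It remains to show that $\kappa$ is surjective. By Corollary~\ref{cor:Q}, every class has a representative supported in a sector of angle less than $\pi$. So it has the form $[P\to P']$. Changing the diagonals of a triangulation one at a time, we write it as a sum of classes $q(t,X)$.
\end{proof}

We now show that general maps of height $1$ are no more powerful than shears with respect to this invariant.

\begin{lem}\label{lem:height}
Let $F\in\G_n$ have height at most $1$. Then every two-dimensional quotient $f$ of a germ of $F$ is neutral.
\end{lem}

\begin{proof}
A germ of $F$ has constant Jacobian determinant, and it has the form
\[ x\mapsto Lx+\sum_{i=1}^m|\ell_i(x)|\,u_i \]
with linear $L$ and $\ell_i$. Both properties pass to quotients, so they hold for $f$. In particular, $f$ is admissible. We may assume that the $\ell_i$ are non-zero and pairwise non-proportional, and that all $u_i$ are non-zero. If $m\le1$, then Proposition~\ref{prop:c}~c) applies. Let $m\ge2$.

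Since $f$ is injective and $f(x)-f(-x)=2Lx$, the map $L$ is invertible. We set $h=L^{-1}f$. Let $v$ span the kernel of $\ell_i$. The linear maps of $h$ on the two sides of the ray through $v$ have the same determinant, and they differ by $\pm2\ell_i(\cdot)L^{-1}u_i$. Hence $h(v)$ is parallel to $L^{-1}u_i$. The same holds for $h(-v)$, and therefore for $h(v)-h(-v)=2v$. So $h$ maps the line $\R v$ to itself, and by injectivity it preserves both of its rays.

Choose marks $v_1,\dots,v_{2m}$ on these rays in counterclockwise order, with $v_{j+m}=-v_j$. Then $h(v_j)=\lambda_jv_j$ with $\lambda_j>0$ and $\lambda_j+\lambda_{j+m}=2$. So $h$ and $L$ preserve orientation. Since the Jacobian determinant $\lambda_j\lambda_{j+1}$ is constant, $\lambda_j$ depends only on the parity of $j$.

If $m$ is even, then all $\lambda_j$ equal $1$, and $h$ is the identity. If $m$ is odd, then $h$ is a scalar multiple of a map as in Example~\ref{ex:alternating}. The fraction in \eqref{eq:alternating} equals $1$, because $\Delta_{j+m}=\Delta_j$. In both cases $c(f)=c(h)=0$.
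\end{proof}

An \emph{elementary layer} is a coupling layer, a map in $\G_n$ of height at most~$1$, or the inverse of such a map.

\begin{thm}\label{thm:plane}
For $f\in\G_2$, the following are equivalent.
\begin{enumerate}
\renewcommand{\labelenumi}{\alph{enumi})}
\item On every bounded set, $f$ agrees with a composition of shears.
\item For some $m\ge0$, the map $\id_{\R^m}\times f$ agrees near every point with a composition of elementary layers.
\item For every $p\in\R^2$, we have $c(f_p)=0$ in $K_2$.
\end{enumerate}
If $f$ is positively homogeneous, then these conditions are also equivalent to $f$ being tame.
\end{thm}

\begin{proof}
Clearly a) implies b). Assume b). The germ $f_p$ is a quotient of a germ of $\id\times f$. So it is a composition of two-dimensional quotients of germs of elementary layers. These are neutral by Lemma~\ref{lem:coupling}, Proposition~\ref{prop:c}, and Lemma~\ref{lem:height}. This gives~c).

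If c) holds, then all germs of $f$ are tame by Proposition~\ref{prop:iso}, and a) follows from Theorem~\ref{thm:local}. For the last claim, note that $f=f_0$.
\end{proof}

By Proposition~\ref{prop:c}~c), condition c) needs to be checked only at the finitely many vertices of the pieces.

\begin{cor}\label{cor:plane}\leavevmode
\begin{enumerate}
\renewcommand{\labelenumi}{\alph{enumi})}
\item Every $f\in\G_2$ with algebraic coefficients agrees with a tame map on each bounded set.
\item Let $a,b>0$ be algebraically independent, or let $(a,b)=(2,\pi)$. Then there is no $m$ for which $\id_{\R^m}\times f_{a,b}$ agrees near the origin with a composition of elementary layers.
\item For all positive integers $a,b$, the map $f_{a,b}$ is tame, but the number of shears that is needed is unbounded.
\item On each bounded set, every $f\in\G_2$ agrees with a composition of shears and maps $f_{a,b}$.
\end{enumerate}
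\end{cor}

\begin{proof}
a) Every germ has an adapted fan whose marks, and their images, are defined over a number field $k$. Lemma~\ref{lem:s} holds over $k$ with the same proof, so the symbol comes from $K_2(k)$. It vanishes by Proposition~\ref{prop:K}~c) and~d).

b) We have $c(f_{a,b})=2\{a,b\}\ne0$. The proof that b) implies c) in Theorem~\ref{thm:plane} applies at the origin.

c) Tameness follows from a) and Theorem~\ref{thm:plane}. The pairs $(a,b)$ for which $f_{a,b}$ is a composition of at most $N$ shears form a semialgebraic set, by the Tarski--Seidenberg theorem. By b), this set has no interior points. So it lies in an algebraic curve, which cannot contain all pairs of positive integers.

d) The elements $2\{a,b\}$ with $a,b>0$ generate $K_2$, and $f_{a,b}^{-1}=f_{1/a,b}$. If $c(f_p)\ne0$, we choose a composition of maps $f_{a,b}$ with symbol $-c(f_p)$, conjugate it by the translation to $p$, and precompose $f$ with it. This reduces the number of points with non-zero symbol by one. When none is left, Theorem~\ref{thm:plane} applies.
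\end{proof}

\begin{rem}
Rational maps may require irrational weights. Section~\ref{sec:symbols} remains valid if all maps, points, and fans are defined over $\Q$, with symbols in $K_2(\Q)$. There, the residue of $\{7,2\}$ at the prime $7$ has order $3$. So $f_{2,7}$ is not a composition of shears with rational coefficients, although it is a composition of shears.
\end{rem}

\section{An Obstruction in Every Dimension}
\label{sec:all}

Let $\mathcal L_n$ be the group of positively homogeneous maps in $\G_n$ that are locally tame at every point except possibly the origin. By Proposition~\ref{prop:c}, these maps are admissible, and $c\colon\mathcal L_n\to K_n$ is a homomorphism that vanishes on tame maps. We will show by induction that it is surjective. In this section, we write $\R^{n+1}=\R\times\R^n$ and $e=(1,0)$.

\begin{lem}\label{lem:stretch}
For every $\lambda>0$, there is a positively homogeneous tame map $g$ of $\R^{n+1}$ that is the identity near $-e$ and that agrees near $e$ with
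\[ D_\lambda(t,x)=(\lambda t,\lambda^{-1/n}x). \]
\end{lem}

\begin{proof}
If $g$ works for $\lambda$, then $g^k$ works for $\lambda^k$. So we may assume that $\lambda$ is close to~$1$. Choose a basis $e_1,\dots,e_{n+1}$ whose sum is $e$. In this basis, $D_\lambda$ is a product of a bounded number of elementary matrices that are close to the identity. This follows from Gaussian elimination and the formula
\[ \begin{pmatrix}t&0\\0&1/t\end{pmatrix}=
\begin{pmatrix}1&\alpha\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\\gamma&1\end{pmatrix}
\begin{pmatrix}1&-\alpha/t\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\-t\gamma&1\end{pmatrix}, \]
where $t=1+\alpha\gamma$ and $|\alpha|=|\gamma|$.

We replace each factor $y\mapsto y+\varepsilon y_ie_j$ by the shear $y\mapsto y+\varepsilon y_i^+e_j$. This shear agrees with the factor on the positive orthant and is the identity on the negative orthant. All partial products keep $e$ inside the open positive orthant. So the composition of the shears has the required properties.
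\end{proof}

\begin{lem}\label{lem:anomaly}
Let $f\in\mathcal L_n$ and $F=\id_\R\times f$. Let $\Sigma$ be a fan adapted to $F$ that has marks $\lambda e$ and $-e$, where $\lambda>0$. Then $c_\Sigma(F)=-\{\lambda\}\,c(f)$.
\end{lem}

\begin{proof}
The map $F$ is locally tame outside the axis $\R e$. Hence $F/\tau$ is neutral for every cone $\tau$ of an adapted fan that is not contained in the axis. So only the two rays of the axis contribute to the sum in \eqref{eq:refine}. The quotients $F/e$ and $F/(-e)$ both equal $f$, with opposite orientations. Their symbols are $c(f)$ and $-c(f)$.

Let $\Sigma_0$ arise from a fan adapted to $f$ by adding the marks $e$ and $-e$. Then $c_{\Sigma_0}(F)=0$ by Lemma~\ref{lem:s}. Let $\Sigma'$ be a common refinement of $\Sigma$ and $\Sigma_0$ with marks $\lambda e$ and $-e$. Applying \eqref{eq:refine} to $\Sigma$ gives $c_{\Sigma'}(F)=c_\Sigma(F)$. Applying it to $\Sigma_0$ gives $c_{\Sigma'}(F)=-\{\lambda\}\,c(f)$.
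\end{proof}

\begin{thm}\label{thm:all}
For every $n\ge2$, the symbol $c\colon\mathcal L_n\to K_n$ is surjective. In particular, there is a positively homogeneous map $h\in\G_n$ that is locally tame at every point other than the origin, and such that for no $m\ge0$ does $\id_{\R^m}\times h$ agree near the origin with a composition of coupling layers.
\end{thm}

\begin{proof}
The group $K_n$ is generated by the symbols with positive entries. We have $\mathcal L_2=\mathcal H$, so the case $n=2$ follows from \eqref{eq:cq}.

Let $f\in\mathcal L_n$ and $\lambda>0$. With $g$ and $F$ as in the two lemmas, we set
\[ h=F^{-1}g^{-1}Fg. \]
Since $f$ is positively homogeneous, $F$ commutes with $D_\lambda$. So $h$ is the identity near $e$, and clearly also near $-e$. All four factors preserve the complement of the axis and are locally tame there. Hence $h\in\mathcal L_{n+1}$.

Choose a fan $\Sigma$ with marks $e$ and $-e$ that is adapted to $g$, $Fg$, $g^{-1}Fg$, and $h$. Then
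\[ c(h)=c_\Sigma(g)+c_{g\Sigma}(F)+c_{Fg\Sigma}(g^{-1})+c_{g^{-1}Fg\Sigma}(F^{-1}). \]
The first and the third term vanish because $g$ is tame. The fan $g\Sigma$ has the marks $\lambda e$ and $-e$, and the fan $g^{-1}Fg\Sigma$ has the marks $e$ and $-e$. By Lemma~\ref{lem:anomaly}, the last term vanishes as well, and
\[ c(h)=-\{\lambda\}\,c(f). \]
Surjectivity follows by induction.

Finally, choose $h\in\mathcal L_n$ with $c(h)=\{t_1,\dots,t_n\}$ for algebraically independent $t_i>0$. Then $h$ is not neutral, and neither is $\id_{\R^m}\times h$. The claim follows from Lemma~\ref{lem:coupling} and Proposition~\ref{prop:c}~d).
\end{proof}

\section{Conclusion}

When linear combinations are replaced by compositions of volume-preserving layers, maxima of many arguments in a coupling layer can be reduced to binary maxima. Still, not every volume-preserving piecewise linear homeomorphism is obtained. In the plane, the maps that are obtained on bounded sets are exactly those whose symbols in $K_2$ vanish. This includes all maps with algebraic coefficients and excludes almost all members of a family with four pieces. In dimension $n$, a further obstruction with values in $K_n$ remains after all obstructions from lower dimensions have vanished. These obstructions apply to additive coupling networks of every depth and width.

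Two questions remain open. The first is whether a map in $\mathcal L_3$ with symbol zero must be tame. By Theorem~\ref{thm:local} and Proposition~\ref{prop:iso}, a positive answer would complete the characterization in dimension three. The second is whether a planar map with vanishing symbols is a single composition of shears on all of $\R^2$. We have proved this only for positively homogeneous maps.

\begin{thebibliography}{BHRSY26}

\bibitem[BT73]{BassTate}
H.~Bass and J.~Tate, \emph{The Milnor ring of a global field}, Algebraic $K$-theory II, Lecture Notes in Math.\ 342, Springer, 1973, 349--446.

\bibitem[BHRSY26]{BHRSY}
F.~Brunck, C.~Hertrich, K.~Rue{\ss}, J.~Stade, and A.~Yehudayoff, \emph{Two ReLU layers is all you need}, arXiv:2610.28587, 2026.

\bibitem[DKB14]{NICE}
L.~Dinh, D.~Krueger, and Y.~Bengio, \emph{NICE: Non-linear independent components estimation}, arXiv:1410.8516, 2014.

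\bibitem[Eps70]{Epstein}
D.~B.~A. Epstein, \emph{The simplicity of certain groups of homeomorphisms}, Compositio Math.\ \textbf{22} (1970), 165--173.

\bibitem[FG09]{FG}
V.~V. Fock and A.~B. Goncharov, \emph{Cluster ensembles, quantization and the dilogarithm}, Ann.\ Sci.\ \'Ec.\ Norm.\ Sup\'er.\ \textbf{42} (2009), 865--930.

\bibitem[Gar71]{Garland}
H.~Garland, \emph{A finiteness theorem for $K_2$ of a number field}, Ann.\ of Math.\ \textbf{94} (1971), 534--548.

\bibitem[Gre87]{Gre87}
P.~Greenberg, \emph{Pseudogroups of $C^1$, piecewise projective homeomorphisms}, Pacific J.\ Math.\ \textbf{129} (1987), 67--75.

\bibitem[Gre98]{Gre98}
P.~Greenberg, \emph{Area preserving pl homeomorphisms and relations in $K_2$}, Ann.\ Inst.\ Fourier \textbf{48} (1998), 133--148.

\bibitem[HBDS23]{HBDS}
C.~Hertrich, A.~Basu, M.~Di~Summa, and M.~Skutella, \emph{Towards lower bounds on the depth of ReLU neural networks}, SIAM J.\ Discrete Math.\ \textbf{37} (2023), 997--1029.

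\bibitem[Jun42]{Jung}
H.~W.~E. Jung, \emph{\"Uber ganze birationale Transformationen der Ebene}, J.\ Reine Angew.\ Math.\ \textbf{184} (1942), 161--174.

\bibitem[KMPS23]{KMPS}
C.~Koutschan, B.~Moser, A.~Ponomarchuk, and J.~Schicho, \emph{Representing piecewise linear functions by functions with small arity}, arXiv:2305.16933, 2023.

\bibitem[KPS24]{KPS}
C.~Koutschan, A.~Ponomarchuk, and J.~Schicho, \emph{Representing piecewise-linear functions by functions with minimal arity}, arXiv:2406.02421, 2024.

\bibitem[Mil70]{Milnor}
J.~Milnor, \emph{Algebraic $K$-theory and quadratic forms}, Invent.\ Math.\ \textbf{9} (1970), 318--344.

\bibitem[Pen87]{Penner}
R.~C. Penner, \emph{The decorated Teichm\"uller space of punctured surfaces}, Comm.\ Math.\ Phys.\ \textbf{113} (1987), 299--339.

\bibitem[SU04]{SU}
I.~P. Shestakov and U.~U. Umirbaev, \emph{The tame and the wild automorphisms of polynomial rings in three variables}, J.\ Amer.\ Math.\ Soc.\ \textbf{17} (2004), 197--227.

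\bibitem[Smi89]{Smith}
M.~K. Smith, \emph{Stably tame automorphisms}, J.\ Pure Appl.\ Algebra \textbf{58} (1989), 209--212.

\bibitem[Sus84]{Suslin}
A.~A. Suslin, \emph{Homology of $GL_n$, characteristic classes and Milnor $K$-theory}, Lecture Notes in Math.\ 1046, Springer, 1984, 357--375.

\bibitem[WS05]{WS}
S.~Wang and X.~Sun, \emph{Generalization of hinging hyperplanes}, IEEE Trans.\ Inform.\ Theory \textbf{51} (2005), 4425--4431.

\bibitem[Wei13]{Weibel}
C.~A. Weibel, \emph{The $K$-book}, Graduate Studies in Mathematics 145, American Mathematical Society, 2013.

\bibitem[ZJT22]{ZJT}
A.~Zhu, P.~Jin, and Y.~Tang, \emph{Approximation capabilities of measure-preserving neural networks}, Neural Networks \textbf{147} (2022), 72--80.

\end{thebibliography}

\end{document}
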